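\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hess}{\mathbf{H}}

\title{Which Utility Functions Are Attractive?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Dognini (2025) calls a utility function attractive if, whenever a household trades along a straight line toward its demand, each marginal rate of substitution moves monotonically toward the corresponding price ratio. CES utility functions have this property, and I determine which others do. For smooth, monotone, strictly convex preferences with smooth and interior demand, attractiveness is equivalent to weak normality when there are two goods. With three or more goods, it holds only for CES preferences, Cobb--Douglas included, because it forces the level sets of every marginal rate of substitution to be flat. I then allow corner solutions and consider any smooth utility function on an open convex set, with positive gradient and a Hessian that is negative definite along indifference hypersurfaces. With four or more goods, such a function is attractive exactly when its marginal rates of substitution are those of a quadratic function or of an additive function of Pollak's type. With three goods there is exactly one further family, which I give in closed form.
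\end{abstract}

\section{Introduction}\label{sec1}

\textsc{trade at a common price} is expected to bring valuations into line with that price. A household that values a good more than the market does will buy it, value it less as a result, and stop when the gap has closed. In the Edgeworth box, this is the familiar account of why exchange out of equilibrium approaches the contract curve.

Dognini (2025) turns this intuition into a property of preferences. In the non-t\^atonnement processes of that paper, each household moves along the segment joining its current bundle to its Walrasian demand at the going prices. Its utility function is \textit{attractive} if, along every such segment, the distance between each marginal rate of substitution and the corresponding price ratio never increases. Attractiveness is a hypothesis of the stochastic First Welfare Theorem proved there for the Edgeworth box. Together with a second property, \textit{sharpness}, it is also a hypothesis of the theorem on shrinking price regions that supports simulation with more goods. The examples supplied are the utility functions with constant elasticity of substitution (CES), among which I always count Cobb--Douglas.

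This paper asks what other examples exist. Attractiveness is defined by a weak inequality, so one would expect a large class, as with normality or gross substitutability.

My first answers keep the original assumptions: preferences are smooth, monotone and strictly convex, and demand is smooth and has no corner solutions. With two goods the class is indeed large, since attractiveness is equivalent to weak normality (Proposition \ref{propTwo}). With three or more goods, \textit{CES preferences are the only attractive ones} (Theorem \ref{theoCES}). Neither homotheticity nor separability is assumed, and it is enough to require attraction of the rates against one numeraire. It follows that sharpness is implied by attractiveness. It also follows that, with three or more goods, any household outside the CES class can be placed in an economy where trade at Walrasian prices separates marginal rates of substitution that initially agreed.

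The break between two and three goods occurs because the inequality conceals an equation. A rate that starts at its price ratio cannot get any closer, so it must stay there. With two goods, a household in this position does not trade. With a third good it may still trade, and its whole segment must then lie in one level set of the rate. There are enough of these segments to force every level set to be flat (Theorem \ref{theoFlat}).

This argument is local, so the question can also be settled when corner solutions are allowed. Theorem \ref{theoClass} treats three or more goods and any smooth utility function on an open convex set of bundles that has a positive gradient and satisfies the strict second-order condition. With at least four goods, the attractive marginal rates of substitution are those of quadratic functions and of the additive functions studied by Pollak (1971). With three goods there is exactly one more family. One of its members is
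\[
u(c)=(4c_1c_2+c_3^2)^{3/2}+12c_1c_2c_3-c_3^3 .
\]

\subsection{Related literature}\label{subsec11}

The study of exchange out of equilibrium goes back to Edgeworth (1881) and was formalized by Uzawa (1962), Hahn (1962) and Smale (1976), among others. Deride, Jofr\'e and Rockafellar (2023) is a recent contribution. Convergence arguments in this tradition rest mainly on the fact that utilities rise. Dognini (2025) follows marginal rates of substitution as well, and proves that CES functions are attractive and sharp.\footnote{See Propositions 15 and 20 of that paper. My numbering refers to its version of September 30, 2026.} I know of no earlier converse, and of no other attractive functions in the literature.

Two classical results of demand theory have conclusions close to mine. Burk (Bergson) (1936) showed that additive and homothetic preferences are CES, and Pollak (1971) found the additive preferences with linear Engel curves. Both take separability and the shape of Engel curves as hypotheses. Here they must be derived, and separability can fail once corners are allowed. The last step in the proof of Theorem \ref{theoCES} is a version of Bergson's argument, combined with the principle of overlapping separable groups of Leontief (1947) and Gorman (1968).

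The closest mathematical precedents come from convex geometry. On an indifference hypersurface, a level set of a marginal rate of substitution is the boundary of the shadow cast by parallel light rays. Blaschke (1916) proved that a convex body whose shadow boundaries are all planar is an ellipsoid, and Kakutani (1939) gave the corresponding statement about projections in normed spaces. Ando (1969) and Calvert and Fitzpatrick (1988) showed that projections onto a smaller family of subspaces, tied to the coordinates, single out the $\ell_p$ norms; see also Fitzpatrick and Calvert (1991) and the survey by Randrianantoanina (2001). Once flatness has been established, Theorem \ref{theoCES} is a counterpart of these results in demand theory. They concern a whole convex set or norm. Theorem \ref{theoClass} needs no homogeneity, symmetry or boundary condition, and its list contains a family that is neither quadratic nor additive.

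Finally, the three-good case uses the theorem of Graf and Sauer (1924) on hexagonal webs of straight lines (Blaschke and Bol 1938, \S3). Debreu (1960) applied web geometry to utility theory through the web formed by indifference curves and coordinate lines. The web used here is formed by the level sets of three marginal rates of substitution.

\subsection{Outline of the paper}\label{subsec12}

Section \ref{sec2} sets up the model and settles the two-good case. Section \ref{sec3} proves that attraction is equivalent to flatness when there are more goods. Section \ref{sec4} characterizes CES preferences and draws the consequences for trade. Section \ref{sec5} gives the classification with corner solutions, and Section \ref{sec8} closes the paper. Proofs of the numbered results are collected in the \hyperref[appx]{Appendix}.

\section{Attractive pairs of goods}\label{sec2}

There are $L\geq2$ goods. Vectors are rows, $e_i$ is the $i$th unit vector, $\partial_i=\partial/\partial c_i$, $\Hess u$ is the Hessian of $u$, and smooth means $C^\infty$.

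I call $u:\R^L_+\to\R_+$ \textit{standard} if it satisfies the assumptions of Dognini (2025, Section 2). That is, $u$ is continuous and unbounded, $u(0)=0$, and $u$ is smooth with $\nabla u\in\R^L_{++}$ on $\R^L_{++}$. It is strictly increasing and strictly quasi-concave on the set where it is positive. Its Walrasian demand $x(p,w)$ is smooth and lies in $\R^L_{++}$ for all positive prices $p$ and wealth $w$. A standard function is \textit{CES} if, on $\R^L_{++}$, it is an increasing transformation of
\[
\Bigl(\sum_{i}\alpha_ic_i^\sigma\Bigr)^{1/\sigma},\quad \sigma<1,\ \sigma\neq0,\qquad\text{or of}\qquad\prod_ic_i^{\alpha_i},
\]
with $\alpha\in\R^L_{++}$.

A weaker set of assumptions leaves boundary behavior free. Let $U\subseteq\R^L_{++}$ be nonempty, open and convex. A smooth function $u:U\to\R$ is \textit{regular} if, for each $c\in U$, we have $\nabla u(c)\in\R^L_{++}$ and $v\Hess u(c)v^T<0$ for all $v\neq0$ orthogonal to $\nabla u(c)$. Write
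\[
r_{ij}=\frac{\partial_iu}{\partial_ju},\qquad \tau_{ij}=\log r_{ij}
\]
for the marginal rates of substitution and their logarithms. The facts needed about them are elementary.

\begin{lemma}\label{lemBasic}
Every standard function is regular on $\R^L_{++}$. If $u$ is regular on $U$, then at every point of $U$:
\begin{itemize}
\item[i.] for each good $k$, the vectors $\nabla u$ and $\nabla\tau_{ik}$, $i\neq k$, are linearly independent;
\item[ii.] $\nabla\tau_{ij}\cdot(e_i-r_{ij}e_j)<0$ for $i\neq j$;
\item[iii.] for distinct goods $i,j,k$,
\begin{equation}\label{eqInt}
\frac{\partial_i\tau_{jk}}{\partial_iu}+\frac{\partial_j\tau_{ki}}{\partial_ju}+\frac{\partial_k\tau_{ij}}{\partial_ku}=0 .
\end{equation}
\end{itemize}
\end{lemma}

Equation (\ref{eqInt}) is the classical integrability condition. It remains valid when the denominators are replaced by the coordinates of any nonzero multiple of $\nabla u$.

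The \textit{offer hypersurface} of $c\in U$ is $\mathcal O(c)=\{y\in U\mid\nabla u(y)\cdot(y-c)=0\}$. For $y\in\mathcal O(c)$, I call the path $c(t)=c+t(y-c)$, $0\leq t\leq1$, a \textit{trade segment}. A household follows it when it holds $c$ and faces prices $p$ proportional to $\nabla u(y)$, so that $r_{ij}(y)=p_i/p_j$.

\begin{definition}\label{defAttr}
Let $u$ be regular on $U$. A pair of distinct goods $\{i,j\}$ is \textit{attractive} if
\begin{equation}\label{eqAttr}
\bigl(r_{ij}(c)-r_{ij}(y)\bigr)\,\nabla r_{ij}(c)\cdot(y-c)\leq0\qquad\text{for all }c\in U,\ y\in\mathcal O(c).
\end{equation}
The function $u$ is \textit{attractive} if every pair is.
\end{definition}

The order of $i$ and $j$ does not matter, because $r_{ji}=1/r_{ij}$. Since $y\in\mathcal O(c(t))$ and $y-c(t)=(1-t)(y-c)$, condition (\ref{eqAttr}) holds exactly when $|r_{ij}(c(t))-r_{ij}(y)|$ is non-increasing along every trade segment. For standard $u$ we have $\mathcal O(c)=\{x(p,p\cdot c)\mid p\in\R^L_{++}\}$ and
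\[
\nabla u\,(e_j^Te_i-e_i^Te_j)\Hess u=(\partial_ju)^2\,\nabla r_{ij},
\]
so Definition \ref{defAttr} agrees with Definition 8 of Dognini (2025).

\begin{proposition}\label{propTwo}
Let $L=2$ and let $u$ be standard. Then $u$ is attractive if, and only if, both goods are weakly normal, that is, $\partial x(p,w)/\partial w\geq0$ everywhere.
\end{proposition}

The attractiveness hypothesis in the stochastic First Welfare Theorem of Dognini (2025, Theorem 18), which concerns two goods, is therefore a familiar and mild one. With three goods, normality no longer suffices, even when preferences are additive.

\begin{example}\label{ex1}
Let $u(c)=c_1c_2c_3e^{c_1}$. This function is standard. Its logarithm is a sum of strictly concave functions of one good each, so all goods are normal. At prices $p=(1,1,1)$, a household holding $c=(1,1/2,3)$ demands $y=(3,3/4,3/4)$. Since $r_{12}(c)=c_2(1+c_1)/c_1$, along the trade segment
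\[
r_{12}(c(t))=1-\frac{t(1-t)}{2+4t}.
\]
The rate starts at the price ratio, moves away from it, and returns only at the end.
\end{example}

\section{Attraction and flatness}\label{sec3}

In Example \ref{ex1}, both ends of the segment lie on the surface $r_{12}=1$, but the surface is curved and the chord leaves it. With at least three goods, any curvature of a level set produces such a chord.

\begin{theorem}\label{theoFlat}
Let $L\geq3$, let $u$ be regular on $U$, and let $i\neq j$. The following are equivalent:
\begin{itemize}
\item[i.] the pair $\{i,j\}$ is attractive;
\item[ii.] $r_{ij}$ is constant on every trade segment at whose ends it takes the same value;
\item[iii.] every nonempty level set of $r_{ij}$ is the intersection of $U$ with a hyperplane.
\end{itemize}
\end{theorem}

Item (ii) asks only that trade should not create a gap where there was none. Theorem \ref{theoFlat} shows that this small part of attractiveness already implies the rest. In particular, nothing is gained by allowing the gap to grow by a bounded factor before it closes.

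Item (iii) has an economic reading of its own. Suppose that only goods $i$ and $j$ can be exchanged, at the ratio $\rho$. A household near the level set $r_{ij}=\rho$ trades in the direction $e_i-\rho e_j$ until it reaches that set, which it meets transversally by Lemma \ref{lemBasic}. Its net trade is an affine function of its initial bundle exactly when the set is flat. Attractiveness thus amounts to exact local aggregation, in the spirit of Gorman (1953), in every two-good market taken separately.

\section{Interior demand and CES preferences}\label{sec4}

When demand is always interior, the hyperplanes of Theorem \ref{theoFlat} can be located. Each passes through the origin, which demand approaches as wealth vanishes. Each also contains the axis of every third good, whose demand grows without bound as that good becomes free.

\begin{proposition}\label{propPair}
Let $L\geq3$ and let $u$ be standard. A pair $\{i,j\}$ is attractive if, and only if, $r_{ij}(c)$ depends only on $c_i/c_j$.
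\end{proposition}

Attraction of a single rate therefore makes the two goods a homothetically separable group. When two such groups overlap, integrability forces them to share a constant elasticity of substitution. This gives the first main result.

\begin{theorem}[CES characterization]\label{theoCES}
Let $L\geq3$ and let $u$ be standard. The following are equivalent:
\begin{itemize}
\item[i.] $u$ is attractive;
\item[ii.] for every $\beta\in\R^{L-1}_{++}$, the sum $\sum_{i<L}\beta_i\,(r_{iL}(c(t))-r_{iL}(y))^2$ is non-increasing along every trade segment;
\item[iii.] the attractive pairs are the edges of a connected graph on $\{1,\ldots,L\}$;
\item[iv.] $u$ is CES.
\end{itemize}
\end{theorem}

Dognini (2025, Section 5) introduces attractiveness as a partial answer to the question of when the Euclidean distance from $(r_{1L},\ldots,r_{L-1,L})$ to the normalized prices is non-increasing. That distance depends on the units in which goods are measured, and the weights $\beta$ in item (ii) represent a change of units. If the property is to hold for every choice of units, Theorem \ref{theoCES} gives the complete answer for three or more goods.

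A standard function is \textit{sharp} (Dognini 2025, Definition 11) if a household holding $c$ buys good $i$ whenever $\partial_iu(c)/p_i$ is strictly larger than all the other ratios $\partial_ju(c)/p_j$, and sells it whenever that ratio is strictly smaller than all the others.

\begin{proposition}\label{propSharp}
For every $L\geq2$, an attractive standard function is sharp.
\end{proposition}

Sharpness can thus be removed from the hypotheses of Theorem 24 in Dognini (2025). For $L\geq3$, the economies covered by that theorem are exactly those in which each household has CES preferences, with parameters that may differ across households.

That theorem relies on the following consequence of attractiveness: if a price ratio lies between the lowest and the highest of the households' rates, the interval between them cannot expand during trade (Dognini 2025, Lemma 23). One might hope that this weaker conclusion holds on a larger class of standard preferences. It does not, since it fails as soon as a single other preference is added to the CES class.

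\begin{proposition}\label{propSpread}
Let $L\geq3$ and let $u^1$ be standard but not CES. There are Cobb--Douglas functions $u^2,u^3$, endowments $\omega^1,\omega^2,\omega^3\in\R^L_{++}$, a Walrasian equilibrium price $p$, and goods $i\neq j$ with the following property. Along the paths
\[
c^h(t)=\omega^h+t\bigl(x^h(p,p\cdot\omega^h)-\omega^h\bigr),\qquad h=1,2,3,
\]
the three rates $r^h_{ij}(c^h(t))$ all equal $p_i/p_j$ at $t=0$, but are not all equal at some $t\in(0,1)$.
\end{proposition}

The restriction comes from asking each rate to approach its own price ratio. A coarser form of attraction holds more widely, as does sharpness.

\begin{example}\label{ex2}
Return to Example \ref{ex1} and write $\log u=\sum_iu_i(c_i)$. On any trade segment with $c\neq y$, let $\phi_i(t)=u_i'(c_i(t))/u_i'(y_i)$. This ratio decreases to $1$ if good $i$ is bought, increases to $1$ if it is sold, and equals $1$ otherwise. Some good is bought and some good is sold. Hence a good with the largest $\phi_i(0)$ is bought and a good with the smallest is sold, so $u$ is sharp although it is not attractive. Moreover, the largest relative gap,
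\[
\max_{i,j}\frac{r_{ij}(c(t))}{p_i/p_j}=\frac{\max_i\phi_i(t)}{\min_j\phi_j(t)},
\]
is non-increasing. The argument uses only additivity and the strict concavity of each $u_i$.
\end{example}

\section{The classification with corner solutions}\label{sec5}

Interior demand at all prices and wealth levels excludes many common specifications. The second main result dispenses with it. Below, \textit{parallel} means equal up to a nonzero factor that may depend on $c$, and $\ell_i=a_ic_i+b_i$ is a real affine function of good $i$ alone.

\begin{theorem}[Classification]\label{theoClass}
Let $L\geq3$ and let $u$ be regular on an open convex set $U$. Then $u$ is attractive if, and only if, $\nabla u$ is parallel throughout $U$ to a vector field of one of the following forms.
\begin{itemize}
\item[i.] \textup{Quadratic:} $cM+b$, with $M$ a symmetric matrix and $b\in\R^L$.
\item[ii.] \textup{Additive:} $(\ell_1^\theta,\ldots,\ell_L^\theta)$, with $\theta\neq0$ and all $\ell_i>0$ on $U$, or $(e^{\ell_1},\ldots,e^{\ell_L})$.
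\item[iii.] \textup{Exceptional:} $L=3$ and, after a relabeling of the goods,
\[
\Bigl(\ell_2,\ \ell_1,\ \ell_3\pm\sqrt{\ell_3^2+\gamma\,\ell_1\ell_2}\Bigr),
\]
with $a_1=a_2=1$, $\gamma\neq0$, a fixed sign, and a positive radicand on $U$.
\end{itemize}
\end{theorem}

The parameters are restricted only by the stated conditions and by the requirement that $u$ be regular. In particular, on any domain, however small, the attractive marginal rates of substitution depend on finitely many parameters.

The additive family consists of Pollak's (1971) translated power, logarithmic and exponential forms, here with a linear term allowed. It includes Stone--Geary preferences. The quadratic family includes non-additive functions such as $c_1c_2+c_1c_3+c_2c_3$. It remains to see that the exceptional family contains a regular function not found in the other two.

\begin{example}\label{ex3}
On $\R^3_{++}$, let $R=(4c_1c_2+c_3^2)^{1/2}$ and $\lambda=(R-c_3)/2>0$, so that $\lambda^2+c_3\lambda=c_1c_2$. The function $u=R^3+12c_1c_2c_3-c_3^3$ of the Introduction satisfies
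\[
\nabla u=6(R+2c_3)\,(c_2,c_1,\lambda).
\]
This is the exceptional form with $\ell_1=c_1$, $\ell_2=c_2$, $\ell_3=-c_3/2$ and $\gamma=1$.

To check regularity, let $v\neq0$ satisfy $c_2v_1+c_1v_2+\lambda v_3=0$. Then $R\,\nabla\lambda\cdot v=-2\lambda v_3$, and
\[
v\Hess u\,v^T=12(R+2c_3)\Bigl(v_1v_2-\frac{\lambda v_3^2}{R}\Bigr).
\]
If $v_3=0$, then $v_1v_2<0$. If $v_3\neq0$, the inequality $4c_1c_2v_1v_2\leq(c_2v_1+c_1v_2)^2$ gives $v_1v_2\leq\lambda v_3^2/(2R+2c_3)<\lambda v_3^2/R$. So $u$ is regular, and hence attractive, on the whole open orthant.

The level set $r_{13}=\rho$ is the plane $\rho^2c_1=c_2+\rho c_3$. As $\rho$ varies, these equations span a three-dimensional space, whereas in families (i) and (ii) they span a two-dimensional one. Thus $u$ belongs to neither. Finally, $r_{13}r_{23}=1+c_3/\lambda>1$, so there is no interior optimum when $p_1p_2\leq p_3^2$. This is why Theorem \ref{theoCES} does not apply.
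\end{example}

The proof explains why three goods are special. Regard a hyperplane as a point of a dual projective space, so that the level sets of each rate trace a curve. The identity $r_{ij}r_{jk}r_{ki}=1$ forces the three curves belonging to a triple of goods into a common plane. With four goods, each curve lies in two different planes and must be a line. With three goods, the curves need only lie on a common cubic. Integrability then excludes every cubic except a union of lines and a conic together with a secant line. The latter gives the exceptional family.

\section{Concluding remarks}\label{sec8}

For standard preferences, monotone attraction of each marginal rate of substitution means weak normality with two goods and CES with more. The Edgeworth box is therefore a poor guide to this property. The Attraction Principle itself (Dognini 2025, Proposition 12) is unaffected, since it concerns nested sets and does not assume attractiveness.

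Extending the finer results on shrinking price regions beyond CES economies calls for a weaker notion. Example \ref{ex2} suggests one, namely that the largest relative gap should not increase. I have not characterized the preferences with that property, nor those for which the Euclidean distance is non-increasing in one fixed system of units.

\appendix
\section*{Appendix}\label{appx}

\begin{proof}[Proof of Lemma \ref{lemBasic}]
For every $v\in\R^L$,
\begin{equation}\label{eqDtau}
\nabla\tau_{ij}\cdot v=\frac{(v\Hess u)_i}{\partial_iu}-\frac{(v\Hess u)_j}{\partial_ju}.
\end{equation}
Let $u$ be standard. By quasi-concavity, $\Hess u$ is negative semidefinite on $\nabla u^\perp$. If $v\in\nabla u^\perp$ and $v\Hess u\,v^T=0$, then $v$ is in the kernel of this semidefinite form, so $v\Hess u$ is a multiple of $\nabla u$. By (\ref{eqDtau}), the derivative of $(r_{1L},\ldots,r_{L-1,L},u)$ in the direction $v$ is zero. This map is a diffeomorphism (Dognini 2025, Propositions 2 and 4 and Definition 2), so $v=0$. Hence $u$ is regular.

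Now let $u$ be regular. If $v$ is orthogonal to all the vectors in item (i), then (\ref{eqDtau}) makes $v\Hess u$ a multiple of $\nabla u$. Thus $v\Hess u\,v^T=0$ and $v=0$. For $v=e_i-r_{ij}e_j\in\nabla u^\perp$, the right-hand side of (\ref{eqDtau}) equals $v\Hess u\,v^T/\partial_iu<0$, which is item (ii). Finally, put $h_{ij}=\partial_i\partial_ju/(\partial_iu\,\partial_ju)=h_{ji}$. Then $\partial_k\tau_{ij}/\partial_ku=h_{ik}-h_{jk}$, and the cyclic sum of these differences is zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propTwo}]
Write $r=r_{12}$. Fix $c\in\R^2_{++}$ and $p=(q,1)$, and let $v=(1,-q)$ and $y=x(p,p\cdot c)$, so that $c=y-sv$ for some $s\in\R$. On the budget line, $r=q$ only at $y$, and $\nabla r(y)\cdot v<0$ by Lemma \ref{lemBasic}. Hence $r(c)-q$ has the sign of $s$, and the inequality in (\ref{eqAttr}) is equivalent to $\nabla r(c)\cdot v\leq0$ (both hold when $s=0$). As $c$ and $q>0$ are arbitrary, $u$ is attractive if, and only if, $\partial_1r\leq0\leq\partial_2r$ everywhere.

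Differentiating $r(x(p,w))=q$ and $p\cdot x(p,w)=w$ with respect to $w$ gives
\[
\frac{\partial x}{\partial w}=\frac{(\partial_2r,\,-\partial_1r)}{q\,\partial_2r-\partial_1r},
\]
where the denominator is positive by Lemma \ref{lemBasic}. Every interior bundle is demanded at some $(p,w)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoFlat}]
Write $r=r_{ij}$. By Lemma \ref{lemBasic}, its level sets are smooth hypersurfaces, closed in $U$.

\textit{(i) implies (ii).} The function $|r(c(t))-r(y)|$ is non-increasing and starts at zero.

\textit{(ii) implies (iii).} Fix $c\in U$. Let $\Sigma$ be the level set through $c$, and put
\[
K=\nabla r(c)^\perp,\qquad Q(z)=z\Hess r(c)z^T,\qquad G(y)=\nabla u(y)\cdot(y-c).
\]
The zero set of $G$ is $\mathcal O(c)$, and $\nabla G(c)=\nabla u(c)$ is independent of $\nabla r(c)$. Near $c$, therefore, $\mathcal O(c)\cap\Sigma$ and $\mathcal O(c)\cap(c+K)$ are both submanifolds of dimension $L-2$.

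If $y\in\mathcal O(c)\cap\Sigma$, then $r$ is constant on the segment from $c$ to $y$. Differentiating once and twice at $c$ gives $y-c\in K$ and $Q(y-c)=0$. The first submanifold is thus contained in the second, and the two coincide in some open ball $B\subseteq U$ centered at $c$. Consequently,
\begin{equation}\label{eqCone}
z\in K,\quad c+z\in B,\quad G(c+z)=0\qquad\Longrightarrow\qquad Q(z)=0 .
\end{equation}

Since $L\geq3$, there is a nonzero $v\in K$ orthogonal to $\nabla u(c)$. We have $G(c+sv)=s^2\,v\Hess u(c)v^T+O(s^3)$, so after shortening $v$ we may assume that $c+v\in B$ and $G(c+v)<0$. The set
\[
\Omega=\{z\in K\mid c+z\in B,\ G(c+z)<0,\ \nabla u(c)\cdot z>0\}
\]
is open in $K$. It contains suitable small perturbations of $v$, because $\nabla u(c)$ is not orthogonal to $K$. For $z\in\Omega$, the function $s\mapsto G(c+sz)$ is positive for small $s>0$ and negative at $s=1$. It vanishes at some $s\in(0,1)$, and (\ref{eqCone}) gives $Q(z)=0$. A quadratic form that vanishes on a nonempty open subset of $K$ vanishes on $K$.

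As $c$ was arbitrary, every level set has zero second fundamental form. Each connected component therefore lies in a hyperplane $E$. It is open and closed in the convex set $E\cap U$, so it equals $E\cap U$. This has the following consequence:
\begin{itemize}
\item[$(*)$] if the derivative of $r$ along a segment in $U$ vanishes at one point, then $r$ is constant on the segment.
\end{itemize}
By $(*)$ and Rolle's theorem, each level set is convex. It therefore has a single component, which proves (iii).

\textit{(iii) implies (i).} Property $(*)$ holds under (iii). Along any segment from $c$ to $y$, the derivative of $r$ is thus identically zero or of one strict sign. Hence $\nabla r(c)\cdot(y-c)$ has the sign of $r(y)-r(c)$, which gives (\ref{eqAttr}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{propPair}]
If $r_{ij}(c)=g(c_i/c_j)$, then $g'$ never vanishes, by Lemma \ref{lemBasic}. The level sets are those of $c_i/c_j$, and Theorem \ref{theoFlat} applies.

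Conversely, suppose that the pair is attractive. Write a level set $r_{ij}=\rho$ as $\{c\in\R^L_{++}\mid a\cdot c=b\}$ with $a\neq0$. Demand is interior, so $a\cdot x(p,w)=b$ whenever $p_i/p_j=\rho$. Letting $w\to0$ gives $b=0$.

Fix $k\notin\{i,j\}$. Take prices $p^n$ with $p^n_k\downarrow0$, all other coordinates fixed, and $p^n_i/p^n_j=\rho$. Put $x^n=x(p^n,1)$. All coordinates of $x^n$ except the $k$th are bounded, and $u(x^n)\geq u(x^1)>0$. Suppose that a subsequence converges to some $\bar x$. Then $u(\bar x)>0$, so $u(\bar x+e_k)>u(\bar x)$. For small $\varepsilon>0$, the bundle $z=(1-\varepsilon)(\bar x+e_k)$ still satisfies $u(z)>u(\bar x)$, while $p^n\cdot z\to1-\varepsilon$. Far along the subsequence, $z$ is affordable and better than $x^n$, a contradiction.

Hence $x^n_k\to\infty$, and $a\cdot x^n=0$ forces $a_k=0$. Every level set of $r_{ij}$ is therefore a level set of $c_i/c_j$.
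\end{proof}

\begin{proof}[Proof of Theorem \ref{theoCES}]
Item (i) implies (ii) term by term. Letting $\beta$ tend to the $i$th unit vector in (ii) shows that each pair $\{i,L\}$ is attractive, which gives (iii). Item (iv) implies (i) by Proposition \ref{propPair}; this implication is Proposition 15 of Dognini (2025).

Assume (iii). For each attractive pair, Proposition \ref{propPair} gives $\tau_{ij}=g_{ij}(\log c_i-\log c_j)$, with $g_{ij}$ smooth and $g_{ji}(s)=-g_{ij}(-s)$. Let $\{i,k\}$ and $\{j,k\}$ be distinct attractive pairs. The first two terms of (\ref{eqInt}) vanish, so $\partial_k\tau_{ij}=0$. As $\tau_{ij}=\tau_{ik}-\tau_{jk}$, this says that
\[
g_{ik}'(\log c_i-\log c_k)=g_{jk}'(\log c_j-\log c_k).
\]
The two arguments vary independently, so both derivatives equal the same constant. The graph is connected and has at least three vertices. Hence every $g_{ij}$ is affine, with a slope $\theta$ common to all edges.

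Summing along paths in the graph shows that $\nabla u$ is a positive multiple of $(\alpha_1c_1^\theta,\ldots,\alpha_Lc_L^\theta)$ for some $\alpha\in\R^L_{++}$. Item (ii) of Lemma \ref{lemBasic} gives $\theta<0$. This is the gradient direction of the CES function with weights $\alpha$ and $\sigma=1+\theta$, which is Cobb--Douglas when $\theta=-1$. Thus $u$ is constant on the connected level sets of that function in $\R^L_{++}$. Since $u$ increases along rays, it is an increasing transformation of that function.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propSharp}]
For $L\geq3$, Theorem \ref{theoCES} shows that $u$ is CES, and CES functions are sharp (Dognini 2025, Proposition 20; the argument of Example \ref{ex2} also applies).

For $L=2$, let $p$ not be parallel to $\nabla u(c)$, and put $z=x(p,p\cdot c)-c$. Then $u(c+z)>u(c)$. Since $c$ is optimal at the prices $\nabla u(c)$, we have $\nabla u(c)\cdot z>0$. Together with $p\cdot z=0$, this gives $(r_{ij}(c)-p_i/p_j)z_i>0$ for $\{i,j\}=\{1,2\}$, which is sharpness.
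\end{proof}

\begin{proof}[Proof of Proposition \ref{propSpread}]
By Theorems \ref{theoFlat} and \ref{theoCES}, there are goods $i\neq j$ and a trade segment of $u^1$, from $\omega^1$ to $y^1$, on which $r^1_{ij}$ is not constant but has equal values at the ends. Put $p=\nabla u^1(y^1)$ and $z^1=y^1-\omega^1\in p^\perp$.

Choose $z^2\in p^\perp$ whose $i$th and $j$th coordinates are positive and so large that those of $z^3=-z^1-z^2$ are negative. This is possible because a third good can balance the budget. For $h=2,3$, choose $y^h\in\R^L_{++}$ with $y^h_i/y^h_j=z^h_i/z^h_j$, large enough that $\omega^h=y^h-z^h\in\R^L_{++}$. Let $u^h$ be Cobb--Douglas with exponents $p_ky^h_k$, $1\leq k\leq L$.

Household $h$ then demands $y^h$ at $p$, and $z^1+z^2+z^3=0$, so $p$ is an equilibrium price. For $h=2,3$, the ratio $c^h_i(t)/c^h_j(t)$ is constant, so $r^h_{ij}(c^h(t))=p_i/p_j$ for all $t$. The rate of household 1 starts and ends at this value but is not constant.
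\end{proof}

The proof of Theorem \ref{theoClass} uses the Graf--Sauer theorem. Since that theorem is sometimes stated for analytic webs, I include a proof of the smooth form needed here. It is the classical argument for the converse of Abel's theorem, which goes back to Darboux; see Pereira and Pirio (2015) for that subject.

\begin{lemma}[Graf and Sauer]\label{lemGS}
Let $t_1,t_2,t_3$ be smooth functions near the origin of $\R^2$, with pairwise independent gradients, straight level curves, and $t_1+t_2+t_3=0$. There is a cubic form $F$ on the space of affine functions on $\R^2$ that vanishes at the equation of every level line passing sufficiently near the origin, but not at the equations of all lines through the origin.
\end{lemma}

\begin{proof}
Choose linear coordinates $(\xi,\eta)$ in which all $\partial_\eta t_k\neq0$. The ratios $m_k=\partial_\xi t_k/\partial_\eta t_k$ are distinct, and $m_k$ is a function of $t_k$. The level line of $t_k$ through $(0,n)$ is $m_k(0,n)\xi+\eta=n$. For a parameter $m$ different from the $m_k$, put
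\[
\Phi=\sum_k\frac{\partial_\eta t_k}{m-m_k}.
\]
We have $\sum_k\partial_\eta t_k=\sum_km_k\partial_\eta t_k=0$. The closed form $\sum_kdt_k/(m-m_k)$ therefore equals $m\Phi\,d\xi+\Phi\,d\eta$, so $\partial_\xi\Phi=m\,\partial_\eta\Phi$. The same two identities give $\Phi=S/\prod_k(m-m_k)$, where $S=\sum_km_k^2\partial_\eta t_k$ is nonzero by Vandermonde's determinant.

Thus $1/\Phi=\sum_{d=0}^3\varphi_d(\xi,\eta)m^d$ with smooth coefficients. It satisfies the same differential equation as $\Phi$, so $\partial_\eta\varphi_d=\partial_\xi\varphi_{d+1}$, where $\varphi_4=0$. Hence $\partial_\eta^{4-d}\varphi_d=0$, and $\sum_d\varphi_d(0,n)m^d$ is a polynomial of total degree three in $(m,n)$. It vanishes when $m=m_k(0,n)$ and is not identically zero when $n=0$. Homogenizing it gives $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoClass}]
\textit{Sufficiency.} A level set that is contained in a hyperplane $E$ is open and closed in $E\cap U$, and so equals it. By Theorem \ref{theoFlat}, it is therefore enough to find a nontrivial affine equation for each level set. In families (i) and (ii), each $r_{ij}$ is a power of a ratio of affine functions or the exponential of an affine function. This gives an affine equation, which is nontrivial because $r_{ij}$ is not constant. The same applies to $r_{12}$ in family (iii). In that family, the third coordinate $\lambda$ of the vector field satisfies
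\begin{equation}\label{eqLambda}
\lambda^2=2\ell_3\lambda+\gamma\ell_1\ell_2 .
\end{equation}
Where $r_{31}=\rho$, we have $\lambda=\rho\ell_2$ and $\ell_2\neq0$, so $\rho^2\ell_2=2\rho\ell_3+\gamma\ell_1$. This is a nontrivial affine equation. The case of $r_{32}$ is symmetric.

\smallskip
\textit{Necessity.} Let $u$ be attractive. Steps 1--4 take place near an arbitrary point $c^0\in U$, in a neighborhood that is shrunk when necessary. Let $\mathcal A$ be the vector space of affine functions on $\R^L$. I write $A[c]$ for the value of $A\in\mathcal A$ at $c$, and regard each $\partial_k$ as a linear functional on $\mathcal A$.

\smallskip
\textit{Step 1: each triple of goods determines a three-dimensional space.}
Let $N_{ij}(c)\in\mathcal A$ be the function $y\mapsto\nabla\tau_{ij}(c)\cdot(y-c)$. By Theorem \ref{theoFlat}, its zero set in $U$ is the level set of $\tau_{ij}$ through $c$. Choose a smooth curve $\chi$ through $c^0$ with $\tau_{ij}(\chi(t))=t$, and put $A_{ij}(t)=N_{ij}(\chi(t))$. Then
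\[
N_{ij}(c)=\rho_{ij}(c)\,A_{ij}(\tau_{ij}(c)),
\]
with $\rho_{ij}$ smooth and nowhere zero. Differentiating $A_{ij}(\tau_{ij}(c))[c]=0$ with respect to $c$ gives $A_{ij}'[c]\,\nabla\tau_{ij}+\nabla A_{ij}=0$, so
\begin{equation}\label{eqPrime}
A_{ij}'(\tau_{ij}(c))[c]\neq0 .
\end{equation}

Fix distinct goods $i,j,k$. We have $N_{ij}+N_{jk}+N_{ki}=0$. By Lemma \ref{lemBasic}, any two of these three functions form a basis of the same two-dimensional space $Z(c)$, whose elements vanish at $c$. Differentiate their sum with respect to $c$ in a direction along which $\tau_{ij}$ has derivative $0$ and $\tau_{jk}$ has derivative $1$. The result is $\rho_{jk}A_{jk}'-\rho_{ki}A_{ki}'\in Z(c)$. By symmetry and (\ref{eqPrime}),
\[
W=Z(c)+\R A_{ij}'=Z(c)+\R A_{jk}'=Z(c)+\R A_{ki}'
\]
is a three-dimensional space.

The space $W$ depends only on the independent variables $(s,t)=(\tau_{jk},\tau_{ki})$. It has the basis $A_{jk}(s),A_{ki}(t),A_{ki}'(t)$, whose derivatives with respect to $s$ lie in $W$. The exterior product of this basis then changes only by a scalar factor as $s$ varies, so $W$ does not depend on $s$. By symmetry it does not depend on $t$. Call this constant space $W_{ijk}$.

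It contains the three curves $A_{ij},A_{jk},A_{ki}$, and its elements that vanish at $c$ are exactly those of $Z(c)$. By Lemma \ref{lemBasic}, for any fourth good $l$,
\begin{equation}\label{eqFourth}
N_{lk}(c)\notin W_{ijk}.
\end{equation}
Call $A_{ij}$ a \textit{pencil} if it lies in a two-dimensional subspace of $\mathcal A$. If $L\geq4$, then $A_{ij}$ lies in $W_{ijk}\cap W_{ijl}$. These two spaces differ by (\ref{eqFourth}), applied with the roles of $j$ and $k$ exchanged. So every $A_{ij}$ is a pencil when $L\geq4$.

\smallskip
\textit{Step 2: pencils give families (i) and (ii).}
Suppose that every $A_{ij}$ is a pencil. For $i<L$, let $V_i$ be the two-dimensional space containing $A_{iL}$. It is spanned by $A_{iL}$ and $A_{iL}'$, so $V_i+V_j=W_{ijL}$ and $\dim(V_i\cap V_j)=1$ for $i\neq j$.

Let $\ell_0$ span $V_1\cap V_2$. If $\ell_0\notin V_k$ for some $k$, then $V_k\cap V_1$ and $V_k\cap V_2$ are distinct and span $V_k$. This gives $V_k\subseteq W_{12L}$, contrary to (\ref{eqFourth}). So $\ell_0$ belongs to every $V_i$. It does not vanish at $c^0$, since otherwise it would be a multiple of both $N_{1L}(c^0)$ and $N_{2L}(c^0)$. Normalize $\ell_0[c^0]=1$ and define
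\[
\xi_i(c)=\frac{N_{iL}(c^0)[c]}{\ell_0[c]},\qquad i<L .
\]
Then $\nabla\xi_i(c^0)=\nabla\tau_{iL}(c^0)$, so the $\xi_i$ vary independently. Each $A_{iL}(t)$ is a linear combination of $N_{iL}(c^0)$ and $\ell_0$. Hence $\tau_{iL}=g_i(\xi_i)$, with $g_i$ smooth and $g_i'\neq0$.

Every element of $W_{ijL}$ is $\ell_0$ times an affine function of $(\xi_i,\xi_j)$. The level curves of $\tau_{ij}=g_i(\xi_i)-g_j(\xi_j)$ in the $(\xi_i,\xi_j)$-plane are therefore straight. Its second derivative in the tangent direction $(1/g_i',1/g_j')$ vanishes, which means that
\[
\frac{g_i''(\xi_i)}{g_i'(\xi_i)^2}=\frac{g_j''(\xi_j)}{g_j'(\xi_j)^2}.
\]
As the variables are independent, all these ratios equal one constant $-\kappa$.

Suppose $\kappa\neq0$. Then $e^{\kappa g_i}$ is affine in $\xi_i$. The functions $f_L=\ell_0$ and $f_i=\ell_0e^{\kappa g_i(\xi_i)}$ are affine in $c$ and positive near $c^0$, and $\nabla u$ is parallel to $(f_1^\theta,\ldots,f_L^\theta)$ with $\theta=1/\kappa$. Equation (\ref{eqInt}) becomes
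\[
\sum_{\mathrm{cyc}}f_k^{-\theta}\Bigl(\frac{\partial_kf_i}{f_i}-\frac{\partial_kf_j}{f_j}\Bigr)=0,
\]
where the sum is over the cyclic permutations of $(i,j,k)$. The coefficients $\partial_kf_i$ are constants, the equation is homogeneous in $(f_i,f_j,f_k)$, and the ratios $(f_i/f_k,f_j/f_k)$ fill an open set. It therefore holds with $f_i,f_j,f_k$ treated as independent positive variables. If $\theta\neq1$, its six monomials are distinct, so $\partial_kf_i=0$ for $k\neq i$. This is the power form in (ii). If $\theta=1$, the monomials coincide in pairs, and $\partial_kf_i=\partial_if_k$. This is (i).

Suppose $\kappa=0$. Then $\nabla u$ is parallel to $(e^{s_1},\ldots,e^{s_L})$, where $s_i=f_i/\ell_0$, the functions $f_i=\ell_0g_i(\xi_i)$ are affine, and $f_L=0$. Equation (\ref{eqInt}) becomes
\[
\sum_{\mathrm{cyc}}e^{-s_k}\bigl(\partial_kf_i-\partial_kf_j-(s_i-s_j)\,\partial_k\ell_0\bigr)=0 .
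\]
This equation is preserved by a common shift of $s_i,s_j,s_k$, and their differences fill an open set, so it holds for independent variables. Distinct exponentials are linearly independent over the polynomials. Hence $\partial_k\ell_0=0$, and $\partial_kf_i$ has a common value $d_k$ for all $i\neq k$. Thus $\ell_0=1$, and $f_i-d\cdot c$ depends on $c_i$ alone. This is the exponential form in (ii).

\smallskip
\textit{Step 3: for three goods, only one other configuration is possible.}
Let $L=3$ and $W=W_{123}$. Write $(t_1,t_2,t_3)=(\tau_{23},\tau_{31},\tau_{12})$, and index $N_k$ and $A_k$ in the same way. Choose $\ell_0\in W$ with $\ell_0[c^0]=1$, and put $\xi_k=N_k(c^0)/\ell_0$ for $k=1,2$. Division by $\ell_0$ identifies $W$ with the affine functions of $(\xi_1,\xi_2)$. The $t_k$ are then smooth functions of $(\xi_1,\xi_2)$ that satisfy the hypotheses of Lemma \ref{lemGS}.

The three arcs $A_k$ therefore lie on a cubic curve in the complex projective plane of $W_{\mathbb C}=W\otimes\mathbb C$. The line determined by $Z(c^0)$ is not contained in the cubic and meets it at three distinct points, one on each arc. By B\'ezout's theorem these are smooth points, the cubic has no repeated component, and a component of degree $d$ carries exactly $d$ of the arcs. If the cubic is a union of lines, all three arcs are pencils and Step 2 applies. Otherwise, relabel the goods cyclically so that $A_1$ and $A_2$ lie on the component of degree at least two.

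I use the classical normal forms of plane cubics (see, e.g., Brieskorn and Kn\"orrer 1986). In a suitable basis of $W_{\mathbb C}$, the smooth points of the cubic on that component are parametrized by $P(z)$, $z\in\mathbb C$, and those on the component carrying $A_3$ by $\tilde P(z)$, as in the following table. There $\wp$ is the Weierstrass function and $\Lambda$ is the group of periods.
\begin{center}
\begin{tabular}{llll}
\hline
Cubic & $P(z)$ & $\tilde P(z)$ & $\Lambda$\\
\hline
smooth & $(1,\wp(z),\wp'(z))$ & $P(z)$ & a lattice of rank two\\
nodal & $(e^z,e^{2z},1-e^{3z})$ & $P(z)$ & $2\pi\mathrm i\,\mathbb Z$\\
cuspidal & $(1,z,z^3)$ & $P(z)$ & $\{0\}$\\
conic and secant & $(1,e^z,e^{2z})$ & $(1,0,-e^{-z})$ & $2\pi\mathrm i\,\mathbb Z$\\
conic and tangent & $(1,z,z^2)$ & $(0,1,-z)$ & $\{0\}$\\
\hline
\end{tabular}
\end{center}
As maps to the projective curve, these parametrizations are local biholomorphisms. In each row, three distinct points $P(z_1),P(z_2),\tilde P(z_3)$ are collinear exactly when $z_1+z_2+z_3\in\Lambda$. This is the addition theorem for $\wp$ in the first row and a direct calculation in the others.

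Let $z_k(t_k)$ be a smooth choice of parameter for $A_k(t_k)$. The sum $z_1(t_1)+z_2(t_2)+z_3(-t_1-t_2)$ lies in the discrete set $\Lambda$, so it is constant. Differentiating shows that all the $z_k'$ equal one constant. It is nonzero by (\ref{eqPrime}), and I write it as $1/\nu$. Since $r_{31}=e^{t_2}$ and $r_{32}=e^{-t_1}$, there are nonzero complex constants $C_1,C_2$ with
\begin{equation}\label{eqRates}
r_{31}=C_2e^{\nu z_2},\qquad r_{32}=C_1e^{-\nu z_1}.
\end{equation}
Multiplying (\ref{eqInt}) by $\partial_3u$ gives
\begin{equation}\label{eqIntThree}
r_{31}\,\partial_1N_1+r_{32}\,\partial_2N_2=\partial_3(N_1+N_2).
\end{equation}

Away from poles, write $N_k=\mu_kP(z_k)$ with $\mu_k\neq0$, and put $\Delta_k=P(z_k)\wedge\tilde P(-z_1-z_2)$, for $k=1,2$. As $N_1+N_2=-N_3$ is a multiple of $\tilde P(-z_1-z_2)$, we have $\mu_1\Delta_1+\mu_2\Delta_2=0$. Eliminating $\mu_1$ and $\mu_2$ from (\ref{eqIntThree}) yields
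\[
\bigl(C_2e^{\nu z_2}\,\partial_1P(z_1)-\partial_3P(z_1)\bigr)\Delta_2
=\bigl(C_1e^{-\nu z_1}\,\partial_2P(z_2)-\partial_3P(z_2)\bigr)\Delta_1 .
\]
Here $\partial_kP(z)$ is the coefficient of $c_k$ in the affine function $P(z)$, so it is a fixed linear combination of the three coordinates of $P(z)$.

Both sides are meromorphic in $(z_1,z_2)$, which is an invertible affine function of $(t_1,t_2)$. They agree on an open set of real $(t_1,t_2)$, so they agree on $\mathbb C^2$. Set $z_1=z$ and $z_2=z+\delta$, with $\delta\in\Lambda$. Then $\Delta_1=\Delta_2=P(z)\wedge\tilde P(-2z)$, which is finite and nonzero for generic $z$. The terms containing $\partial_3$ cancel, leaving
\begin{equation}\label{eqKey}
C_1\,\partial_2P(z)=C_2\,e^{\nu\delta}e^{2\nu z}\,\partial_1P(z)\qquad\text{for all }\delta\in\Lambda .
\end{equation}

The functionals $\partial_1$ and $\partial_2$ cannot both vanish on the three-dimensional space $W$, and the vectors $P(z)$ span $W_{\mathbb C}$. By (\ref{eqKey}), neither $\partial_1P$ nor $\partial_2P$ is identically zero. It follows that $e^{\nu\delta}=1$ for all $\delta\in\Lambda$, which excludes a lattice of rank two. It also follows that $e^{2\nu z}$ is a quotient of two linear combinations of the coordinates of $P(z)$. This excludes the two rows in which $P$ is polynomial.

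In the two remaining rows, $\nu$ is a nonzero integer. Put $\zeta=e^z$. The span of the coordinates of $P$ must then contain a nonzero polynomial $T(\zeta)$ together with $\zeta^{2|\nu|}T(\zeta)$. In the span of $\zeta,\zeta^2,1-\zeta^3$, the only polynomials divisible by $\zeta^2$ are scalar multiples of $\zeta^2$. So $T$ would be a nonzero constant, which is not in that span. This excludes the nodal cubic.

Only the conic and secant remain, and there $|\nu|=1$ and $T$ is constant. Replacing $z$ by $-z$ and reversing the basis preserves this normal form up to scalar factors, so we may take $\nu=1$.

\smallskip
\textit{Step 4: the conic and secant give family (iii).}
Write $P=B_0+\zeta B_1+\zeta^2B_2$, where $B_0,B_1,B_2$ is the basis of $W_{\mathbb C}$. By (\ref{eqKey}), after a common rescaling of this basis,
\begin{equation}\label{eqCoeffs}
\partial_1P=C_1,\qquad\partial_2P=C_2\zeta^2 .
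\end{equation}
Put $\zeta_k=e^{z_k}$, so that $\zeta_1\neq\zeta_2$. The sum $N_1+N_2$ has no $B_1$ component. Hence $N_1=\mu P(z_1)/\zeta_1$ and $N_2=-\mu P(z_2)/\zeta_2$ for some nowhere zero function $\mu$. By (\ref{eqRates}) and (\ref{eqCoeffs}), the left-hand side of (\ref{eqIntThree}) vanishes. Its right-hand side is
\[
\mu(\zeta_1-\zeta_2)\Bigl(\partial_3B_2-\frac{\partial_3B_0}{\zeta_1\zeta_2}\Bigr).
\]
The product $\zeta_1\zeta_2$ is not constant, so $\partial_3B_0=\partial_3B_2=0$. With (\ref{eqCoeffs}), this gives
\[
B_0=C_1\ell_1,\qquad B_2=C_2\ell_2,\qquad B_1=-2\ell_3,
\]
where $\ell_1=c_1+b_1$, $\ell_2=c_2+b_2$ and $\ell_3=a_3c_3+b_3$ have coefficients that are, so far, complex.

The polynomial $B_0[c]+\zeta B_1[c]+\zeta^2B_2[c]$ is nonzero by (\ref{eqPrime}), and it has the two distinct roots $\zeta_1=C_1/r_{32}$ and $\zeta_2=r_{31}/C_2$. So $\ell_2\neq0$, and the formula for the product of the roots gives
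\begin{equation}\label{eqRatio}
\ell_1=r_{21}\ell_2 .
\end{equation}
Since $r_{21}$ is real and not constant, taking imaginary parts shows that $b_1$ and $b_2$ are real. Put $\lambda=r_{31}\ell_2$, which is real and nonzero. Then $\nabla u$ is parallel to $(\ell_2,\ell_1,\lambda)$. The statement that $\zeta_2=\lambda/(C_2\ell_2)$ is a root is equation (\ref{eqLambda}), with $\gamma=-C_1C_2\neq0$.

Rewrite that equation as $\lambda=2\ell_3+\gamma\,\ell_1\ell_2/\lambda$. If $\gamma$ were not real, its imaginary part would show that $\ell_1\ell_2/\lambda$ depends on $c_3$ alone. The same would then be true of $\lambda$, and hence of $\ell_1\ell_2$, which is false. So $\gamma$ is real, and therefore so is $\ell_3$.

Consider any connected open subset of $U$ on which (\ref{eqLambda}) and (\ref{eqRatio}) hold, with $\lambda=r_{31}\ell_2$. There $\ell_1$ and $\ell_2$ have the same zeros. Their zero sets are transversal planes, so neither vanishes. The function $D=\ell_3^2+\gamma\ell_1\ell_2=(\lambda-\ell_3)^2$ is nonnegative and has $\partial_1D=\gamma\ell_2\neq0$, so it is positive. Thus $\lambda=\ell_3\pm\sqrt D$ with a fixed sign, and $\nabla u$ has the form (iii) on that subset.

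\smallskip
\textit{Step 5: from a neighborhood to the whole domain.}
Steps 1--4 show that $\nabla u$ has one of the listed forms near each point of $U$. In particular, every $r_{ij}$ is real analytic on the connected set $U$. The identities found near any one point therefore hold throughout $U$.

In the exponential case, they read $\tau_{ij}=\ell_i-\ell_j$, and nothing more is needed. In the exceptional case, they are (\ref{eqLambda}) and (\ref{eqRatio}), and the last paragraph of Step 4 applies to $U$ itself. In the quadratic and power cases, they read $f_i=r_{ij}^{1/\theta}f_j$, so the affine functions $f_i$ have the same zeros in $U$. If there were such a zero, they would vanish on a common piece of hyperplane and be proportional, and $r_{ij}$ would be constant. Hence all the $f_i$ are positive on $U$, and the form found near $c^0$ is valid on all of $U$.
\end{proof}

\section*{References}
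\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\hspace*{-1.5em}Ando, T. (1969). ``Banachverb\"ande und positive Projektionen.'' \textit{Mathematische Zeitschrift} 109, 121--130.

Blaschke, W. (1916). \textit{Kreis und Kugel}. Leipzig: Veit.

Blaschke, W. and G. Bol (1938). \textit{Geometrie der Gewebe}. Berlin: Springer.

Brieskorn, E. and H. Kn\"orrer (1986). \textit{Plane Algebraic Curves}. Basel: Birkh\"auser.

Burk (Bergson), A. (1936). ``Real Income, Expenditure Proportionality, and Frisch's `New Methods of Measuring Marginal Utility'.'' \textit{Review of Economic Studies} 4, 33--52.

Calvert, B. and S. Fitzpatrick (1988). ``Nonexpansive Projections onto Two-Dimensional Subspaces of Banach Spaces.'' \textit{Bulletin of the Australian Mathematical Society} 37, 149--160.

Debreu, G. (1960). ``Topological Methods in Cardinal Utility Theory.'' In \textit{Mathematical Methods in the Social Sciences, 1959}. Stanford University Press, 16--26.

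Deride, J., A. Jofr\'e and R. T. Rockafellar (2023). ``Reaching an Equilibrium of Prices and Holdings of Goods through Direct Buying and Selling.'' arXiv:2305.17577.

Dognini, L. L. B. (2025). ``Stochastic Non-T\^atonnement Processes and the Attraction Principle.'' arXiv:2509.17248.

Edgeworth, F. Y. (1881). \textit{Mathematical Psychics}. London: Kegan Paul.

Fitzpatrick, S. and B. Calvert (1991). ``Sets Invariant under Projections onto Two Dimensional Subspaces.'' \textit{Commentationes Mathematicae Universitatis Carolinae} 32, 233--239.

Gorman, W. M. (1953). ``Community Preference Fields.'' \textit{Econometrica} 21, 63--80.

Gorman, W. M. (1968). ``The Structure of Utility Functions.'' \textit{Review of Economic Studies} 35, 367--390.

Graf, H. and R. Sauer (1924). ``\"Uber dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden.'' \textit{Sitzungsberichte der Bayerischen Akademie der Wissenschaften}, 119--156.

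Hahn, F. H. (1962). ``On the Stability of Pure Exchange Equilibrium.'' \textit{International Economic Review} 3, 206--213.

Kakutani, S. (1939). ``Some Characterizations of Euclidean Space.'' \textit{Japanese Journal of Mathematics} 16, 93--97.

Leontief, W. (1947). ``Introduction to a Theory of the Internal Structure of Functional Relationships.'' \textit{Econometrica} 15, 361--373.

Pereira, J. V. and L. Pirio (2015). \textit{An Invitation to Web Geometry}. Cham: Springer.

Pollak, R. A. (1971). ``Additive Utility Functions and Linear Engel Curves.'' \textit{Review of Economic Studies} 38, 401--414.

Randrianantoanina, B. (2001). ``Norm One Projections in Banach Spaces.'' \textit{Taiwanese Journal of Mathematics} 5, 35--95. arXiv:math/0110171.

Smale, S. (1976). ``Exchange Processes with Price Adjustment.'' \textit{Journal of Mathematical Economics} 3, 211--226.

Uzawa, H. (1962). ``On the Stability of Edgeworth's Barter Process.'' \textit{International Economic Review} 3, 218--232.

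\endgroup
\end{document}
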